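# Random Features on a Single Input Function: When One Sample Trains a Neural Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many input functions a shallow neural operator needs when its training outputs are accurate. Existing guarantees in the Neural Tangent Kernel (NTK) regime ask for a number that grows polynomially with the required accuracy. We show that one can be enough. For entire activations such as GELU, inputs of Matérn type and a source condition of order at most one, spectral random feature methods turn a single input–output pair of accuracy $\varepsilon$ into an operator with test error $\varepsilon^{1-o(1)}$. Gradient descent on one exact pair has the same convergence exponent as gradient descent on the population risk. We determine the $o(1)$ term up to a constant. For very smooth inputs one function no longer suffices, and we find the exact order of the sample size at which the attainable error changes from $\varepsilon^{o(1)}$ to $\varepsilon^{1-o(1)}$.

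## 1 Introduction

Neural Operators (NOs) learn maps between function spaces and are widely used as surrogates for numerical solvers (Kovachki et al., 2023). Their training data are expensive, since every input function requires a run of the solver. They are also accurate, since the solver can be run to a small tolerance.

Statistical theory for operator learning mostly describes the limit of many input functions. See Brugiapaglia et al. (2026) for a survey, and Hoang et al. (2026) and Alberti et al. (2026) for analytic operators. For shallow NOs, Nguyen and Mücke (2024, 2026) view gradient descent (GD) as a spectral random feature method for an operator-valued NTK. Extending Rudi and Rosasco (2017) and Lanthaler and Nelsen (2023), they recover the rates of scalar kernel regression. In these bounds a whole input function counts as one observation.

The operator-valued NTK has a property that this analysis leaves unused: $K(u,u)$ typically has infinite rank. A single pair therefore imposes infinitely many equations. This suggests a question with no counterpart for scalar kernels. *What does the spectral random feature estimator learn from one input function?*

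There is an evident obstacle. An input $u$ on a $d$-dimensional domain enters the network through a vector $Z_u(x)\in\mathbb R^D$, and usually $d<D$. For a smooth input, all the equations lie on one $d$-dimensional surface, which has probability zero under the test distribution. Analyticity does not remove the obstacle, since a nonzero analytic function can vanish on a surface. We show that the small-scale randomness of the surface does.

**Contribution.** Let $\varepsilon$ be the accuracy of the data and $L=\log(1/\varepsilon)$.

- For Matérn inputs of any finite smoothness, one input function gives test error $\varepsilon\exp(O(L/\log L))$. The order of the extra factor is optimal over all estimators.
- For inputs of Gevrey class $s$ with $1\le s<D/d$, the critical number of input functions has order $L^{D-sd}/(\log L)^D$. Well above it the error is $\varepsilon^{1-o(1)}$. Well below it no estimator achieves any fixed power of $\varepsilon$.
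- The one-sample guarantee extends to the nonlinear NO trained by GD. It holds with some positive exponent for activations such as tanh, and it can fail for truncated Fourier layers.

| Reference | Inputs | Input functions | Grid points |
|---|---|---|---|
| Nguyen and Mücke (2024, 2026) | bounded | at least $\varepsilon^{-2}$ | at least $\varepsilon^{-2}$ |
| Theorem 3.5 | Matérn | $1$ | $O((L/\log L)^D)$ |
| Theorems 3.5 and 3.8 | Gevrey, $1\le s<D/d$ | $\gg L^{D-sd}/(\log L)^D$, sharp | $O((L/\log L)^D)$ |

*Table 1: Data required by each result for test error $\varepsilon^{1-o(1)}$. The first row also tolerates function-valued noise of constant size, under which many inputs are necessary.*

Section 2 describes the setting, Section 3 states and discusses the results, and Section 4 concludes. Appendix A treats the examples and the nonlinear network. Appendix B contains the remaining proofs.

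**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^D$, $\|\cdot\|_\infty$ for the supremum norm on $\mathbb B$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The space $\mathcal P_k$ consists of the complex polynomials of degree at most $k$ in $D$ variables, and $\|P\|_*=\sup\{|P(z)|:z\in\mathbb C^D,\ |z|\le2\}$. Constants $C,c>0$ may change from line to line. They may depend on the confidence level $\delta$ and on the quantities in the assumptions. Unless stated otherwise, they do not depend on $n,m,M,k$ or $\varepsilon$.

## 2 Mathematical Framework

### 2.1 Motivation: What One Input Function Reveals

**Shallow NOs.** We use the class of Nguyen and Mücke (2026) with a constant bias function. Let $\mathcal X$ be a compact metric space with a probability measure $\rho_x$. Inputs $u:\mathcal X\to\mathbb R^{d_y}$ have law $\rho_{\mathcal U}$, and a fixed operator $A$ produces $A(u):\mathcal X\to\mathbb R^{d_k}$. Put $D=d_k+d_y$, $Z_u=(A(u),u)$ and $\bar z=(z,1)$. A shallow NO is
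$$
G_\theta(u)=g_\theta\circ Z_u,\qquad g_\theta(z)=\frac1{\sqrt M}\sum_{l=1}^M a_l\,\sigma(\langle b_l,\bar z\rangle).
$$
Throughout, $Z_u$ is continuous with values in $\mathbb B$. The initial weights $b_l$ follow a law $\pi$ on the unit ball of $\mathbb R^{D+1}$.

**The NTK.** Set
$$
\varphi(z,b)=\big(\sigma(\langle b,\bar z\rangle),\ \sigma'(\langle b,\bar z\rangle)\,\bar z\big)\in\mathbb R^{D+2},\qquad \kappa=\sup_{|z|,|b|\le1}|\varphi(z,b)|.
$$
The NTK is the operator on $L^2(\rho_x)$ given by
$$
K(u,\tilde u)=\sum_{i=1}^{D+2}\int\varphi_i(Z_u,b)\otimes\varphi_i(Z_{\tilde u},b)\,d\pi(b).
$$
Its reproducing kernel Hilbert space consists of operators $G(u)=g\circ Z_u$, and we identify $G$ with $g$.

**Training and test measures.** Let $\mu_u$ be the law of $Z_u(x)$ for $x\sim\rho_x$, and let $\nu=\mathbb E\mu_u$. Then $\|G\|_{L^2(\rho_{\mathcal U})}=\|g\|_\nu$. Training on independent inputs $u_1,\dots,u_n$ sees only $\mu_n=\frac1n\sum_i\mu_{u_i}$. In the cases of interest, $\mu_n$ and $\nu$ are mutually singular for every $n$.

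### 2.2 Random Features and Regularization: General Setup

**Assumption 2.1 (Activation).** The activation $\sigma$ extends to an entire function of finite order. That is, $|\sigma(w)|\le C\exp(|w|^C)$ on $\mathbb C$.

This covers GELU, erf and sine.

**Random features.** Let $\mathcal H$ be the space of functions $g=\int\langle\psi(b),\varphi(\cdot,b)\rangle\,d\pi(b)$ on $\mathbb B$, normed by the least possible $\|\psi\|_{L^2(\pi)}$. Replacing $\pi$ by the empirical measure of $M$ independent draws gives $\mathcal H_M$. Let $\mathcal S$ and $\mathcal S_M$ be the inclusions of these spaces into $L^2(\nu)$. Put $\mathcal L=\mathcal S\mathcal S^*$ and $\Sigma_M=\mathcal S_M^*\mathcal S_M$.

Outputs are recorded at independent points $x_1,\dots,x_m\sim\rho_x$. The inputs, the grid and the features are mutually independent. Arrays carry the norm $\|y\|_n^2=\frac1{nm}\sum_{i,j}|y_{ij}|^2$, and $\|f\|_n$ is the norm of the array $(f(Z_{u_i}(x_j)))_{i,j}$. Let $\widehat{\mathcal S}_M$ send $f\in\mathcal H_M$ to this array, and put $\widehat\Sigma_M=\widehat{\mathcal S}_M^*\widehat{\mathcal S}_M$. We allow $m=\infty$, meaning that averages over $j$ are integrals against $\rho_x$.

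**Regularization.** We consider filters $\phi_\lambda$ of qualification at least one. With $r_\lambda(t)=1-t\phi_\lambda(t)$, this means
$$
(t+\lambda)|\phi_\lambda(t)|\le C,\qquad (t+\lambda)|r_\lambda(t)|\le C\lambda\qquad(0\le t\le\kappa^2).\tag{2.1}
$$
Examples are ridge regression and $T$ steps of GD with $\lambda=1/T$. The estimator is
$$
f_\lambda^M=\phi_\lambda(\widehat\Sigma_M)\,\widehat{\mathcal S}_M^*\,y .\tag{2.2}
$$
For $m=\infty$ it is the estimator of Nguyen and Mücke (2026).

## 3 Main Results

### 3.1 Assumptions and Main Results

The first assumption limits how well the values of the input field predict one another. It is a weak form of local nondeterminism (Berman, 1973).

**Assumption 3.1 (Inputs).** The law of $Z_u$ has density at most $K_0$ with respect to the law of a continuous Gaussian field $W:\mathcal X\to\mathbb R^D$. There are $C_0,\gamma>0$ with the following property. For every $N\ge1$ there are $N'\ge N$ and random points $t_1,\dots,t_{N'}$, independent of $W$ and each with law $\rho_x$, such that, given the points,
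$$
\operatorname{Cov}\big(W(t_1),\dots,W(t_{N'})\big)\succeq\tau_N^2I,\qquad \tau_N=\exp(-C_0N^\gamma).
$$

The points $t_l$ may depend on one another. They appear only in the proof.

**Example 3.2.** Let $\mathcal X=\mathbb T^d$ with the uniform measure. Let $p_0,\dots,p_{D-1}$ be linearly independent real polynomials with $|p_0(2\pi i\xi)|\ge1$ on $\mathbb Z^d$, and let $A$ have components $A_j=p_j(\partial)p_0(\partial)^{-1}$. This includes the integral operators $A_j=(I-\Delta)^{-j}$ and any list of distinct partial derivatives of positive order.

Let $u$ be a centered stationary scalar Gaussian field with spectral density $S$, smooth enough for $Z_u$ to be continuous, and condition it on $\sup_x|Z_u(x)|\le1$. Then Assumption 3.1 holds

- for every $\gamma>0$ in the Matérn case $S(\xi)\asymp(1+|\xi|^2)^{-a}$;
- for $\gamma=1/(sd)$ in the Gevrey case $S(\xi)\asymp\exp(-4a|\xi|^{1/s})$, where $s=1$ gives analytic inputs.

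**Assumption 3.3 (Source Condition).** The target is $G_\rho(u)=g_\rho\circ Z_u$, where $g_\rho=\mathcal L^rH$ with $\|H\|_\nu\le R$ and $0<r\le1$.

This is the usual source condition for $K$, which already forces the form $g_\rho\circ Z_u$.

**Assumption 3.4 (Observations).** We observe $y_{ij}=G_\rho(u_i)(x_j)+e_{ij}+\zeta_{ij}$. The solver error $e$ is arbitrary with $\|e\|_n\le\eta$. The measurement errors $\zeta_{ij}$ are centered with variance at most $\varsigma^2$. They are independent of each other and of the inputs, grid and features, and they vanish if $m=\infty$. The *accuracy* is any $\varepsilon\in(0,e^{-3}]$ with
$$
\eta+\varsigma/\sqrt{nm}\le\varepsilon .
$$

For exact data, $\varepsilon$ is a free parameter. We write
$$
L=\log\frac1\varepsilon,\qquad n_*=\frac{L^{D-1/\gamma}}{(\log L)^D}.
$$

**Theorem 3.5.** *Suppose Assumptions 2.1, 3.1, 3.3 and 3.4 hold with $\gamma\ne1/D$. Let $\delta\in(0,1)$ and*
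$$
\lambda=\varepsilon^{1/r},\qquad M\ge\lambda^{-(2r\vee1)},\qquad m\ge C(L/\log L)^D .
$$
*Then for every $n\ge1$, with probability at least $1-\delta$,*
$$
\|f_\lambda^M-g_\rho\|_\nu\le\varepsilon^{\,1-C/\log L-C(n_*/n)^\gamma}.
$$
*In particular, if $\gamma<1/D$, a single input function gives*
$$
\|f_\lambda^M-g_\rho\|_\nu\le\varepsilon\exp(CL/\log L).
$$
*For $r\ge\frac12$ both bounds hold in $\|\cdot\|_\infty$, and hence uniformly over all inputs with $Z_u(\mathcal X)\subset\mathbb B$.*

For the nonlinear network we use the symmetric initialization of Nguyen and Mücke (2024). Thus $b_l=b_{l+M/2}\sim\pi$ and $a_l=-a_{l+M/2}=1$ for $l\le M/2$.

**Corollary 3.6.** *Suppose Assumptions 2.1, 3.1 and 3.3 hold with $\gamma<1/D$, and let $\sigma'$ and $\sigma''$ be bounded on $\mathbb R$. Train both layers of the NO on one exact pair, using $T\ge C$ steps of GD with a fixed step size $\alpha\le\kappa^{-2}$. If $m\ge C(\log T)^D$ and $M\ge CT^{5+2r}$, then with probability at least $1-\delta$,*
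$$
\|G_{\theta_T}-G_\rho\|_{L^2(\rho_{\mathcal U})}\le T^{-r+C/\log\log T}.
$$

Activations such as tanh, softplus and SiLU are analytic but not entire. One input function still gives a power rate.

**Proposition 3.7.** *Let $\sigma$ be real analytic on $\mathbb R$. Suppose Assumptions 3.1, 3.3 and 3.4 hold with $\gamma<1/D$, $r=\frac12$, $n=1$ and $m=\infty$. Let $\lambda=\varepsilon^2$ and $M\ge1/\lambda$. There is $\vartheta>0$, independent of $\varepsilon$ and $M$, such that $\|f_\lambda^M-g_\rho\|_\infty\le C\varepsilon^\vartheta$ with probability at least $1-\delta$.*

We turn to lower bounds. Call an error level *unavoidable* if every estimator has $L^2(\nu)$ error at least that level, with probability at least an absolute constant $c_0>0$, for some target with $\|g_\rho\|_{\mathcal H}\le1$. The target is fixed before the inputs are drawn, and the estimator may know $\rho_{\mathcal U}$, $\sigma$ and $\pi$. We require this in each of two models:

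- worst-case solver error with $\eta=\varepsilon$ and $\zeta=0$;
- Gaussian measurement error with $\varsigma=\varepsilon\sqrt{nm}$ and $e=0$.

We also need the kernel to be nondegenerate:
$$
\pi\text{ has a density bounded below near }0,\qquad \max\{|\sigma^{(j)}(0)|,|\sigma^{(j+1)}(0)|\}\ge c^{j+1}\quad(j\ge0).\tag{3.1}
$$
GELU, erf and sine satisfy the second condition.

**Theorem 3.8.** *Suppose Assumption 2.1 and (3.1) hold, $\mathcal X=\mathbb T^d$, and $\nu$ has a bounded density. The following statements hold for all sufficiently small $\varepsilon$. In (i) and (iii), $n$ is fixed and the constants may depend on it.*

*(i) If $Z_u(\mathcal X)$ is almost surely a Lebesgue null set, then the error $\varepsilon\exp(cL/\log L)$ is unavoidable. This applies whenever $Z_u$ is Lipschitz and $d<D$.*

*(ii) Let $1\le s<D/d$, and suppose $\mathbb E\sum_\xi|\widehat{Z_u}(\xi)|\,e^{a|\xi|^{1/s}}<\infty$ for some $a>0$. Define $n_*$ with $\gamma=1/(sd)$. For $n\le n_*$, the error $\varepsilon^{C(n/n_*)^{1/D}}$ is unavoidable.*

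*(iii) If $d_k>d$ and $A(u)$ contains only a fixed finite set of Fourier modes, then the error $L^{-C}$ is unavoidable.*

The density condition follows from Assumption 3.1 with $N=1$.

The upper bounds rest on the following Remez inequality. It replaces the concentration of $\widehat\Sigma_M$ around $\Sigma_M$, which is not available for $n=1$.

**Proposition 3.9.** *Suppose Assumption 3.1 holds with $\gamma\ne1/D$. Let $k,n\ge1$ and $\omega=C\big(k+(k^D/n)^\gamma\big)$. With probability at least $1-\delta$, every nonzero $P\in\mathcal P_k$ satisfies*

*(a) $\mu_n\{|P|>e^{-\omega}\|P\|_*\}\ge\frac12$;*

*(b) $\|P\|_*\le2e^\omega\|P\|_n$, provided that $m\ge Ck^D$.*

*If $\gamma<1/D$, then (a) holds for all $k$ simultaneously, with $\omega=Ck$.*

### 3.2 Discussion

**Discussion of Theorems 3.5 and 3.8.** Consider Example 3.2 with $d<D$ and $r=\frac12$, under (3.1). For Matérn inputs with Lipschitz $Z_u$, the optimal error from any fixed number of input functions is $\varepsilon\exp(\Theta(L/\log L))$, and (2.2) attains it with one. For Gevrey inputs with $1\le s<D/d$,
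$$
\frac n{n_*}\to\infty\ \Longrightarrow\ \text{error}\le\varepsilon^{1-o(1)},\qquad\quad \frac n{n_*}\to0\ \Longrightarrow\ \text{error}\ge\varepsilon^{o(1)} .
$$

The exponent $r$ in Corollary 3.6 is that of infinite data. Let $\mu_j$ be the eigenvalues of $\mathcal L$. The worst-case error of kernel GD on the population risk is $R\sup_j\mu_j^r(1-\alpha\mu_j)^T$, which has order $T^{-r}$ along $T\approx1/\mu_j$.

**Comparison with prior work.** The rates of Nguyen and Mücke (2024, 2026) allow output noise of constant size and hold for far more general kernels and inputs. Their proofs require $n$ to grow polynomially in $1/\lambda$ even for exact data. We analyze the same estimator with $n$ fixed.

Jiao et al. (2025) demonstrated one-shot operator learning numerically. Scholl et al. (2023) and He et al. (2024) studied when one solution determines a differential equation. For linear elliptic solution operators, polylogarithmically many inputs suffice (Boullé et al., 2023; Schäfer and Owhadi, 2024). We know of no earlier convergence rate for a nonlinear NO trained on one function, nor of a sharp threshold for the number of functions.

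Extrapolation by polynomial truncation is a known idea (Demanet and Townsend, 2019), and Adcock et al. (2026) study stable extrapolation in operator learning. Kalavasis et al. (2024) use polynomial anti-concentration to handle covariate shift. Remez inequalities based on the size of a set need positive volume (Brudnyi and Ganzburg, 1973) or covering numbers beyond those of a hypersurface (Yomdin, 2011).

On thinner sets, a Remez inequality with constant $e^{Ck}$ amounts to non-pluripolarity. Diederich and Fornæss (1982) constructed a smooth non-pluripolar curve. Sufficiently regular Gevrey manifolds are pluripolar (Coman et al., 2005; Eroshkin, 2008), and Theorem 3.8(ii) uses a counting idea of the same kind. Our use of $L^2$ estimates to lower the degree of a polynomial follows Bombieri (1970) and Demailly (1992).

**Inputs and architectures.** The choice of training inputs matters. A Matérn field suffices on its own, however many derivatives it has. A periodic squared-exponential field falls under Theorem 3.8(ii) with $s=1$, so no fixed number of such inputs gives a power rate. By part (iii), truncating the Fourier modes of $A$ can destroy one-sample learning even when $u$ is rough.

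Some regularity of $\sigma$ is also essential. For ReLU with rotation-invariant $\pi$, the space $\mathcal H$ contains smooth bump functions (Bach, 2017). Finitely many compact null sets therefore never identify the target.

## 4 Conclusion

With accurate outputs and an entire activation, the sample complexity of a shallow NO is decided by how predictable its input functions are. One input of finite smoothness determines the operator almost to the accuracy of the data, and ordinary training finds it. Very smooth inputs require polylogarithmically many functions, and we have identified the exact order.

Several cases remain open. They include the boundary case $sd=D$, position-dependent biases and deeper architectures. We have not tracked the dependence of the constants on $D$, and the width in Corollary 3.6 is not optimized.

## A Additional Material

### A.1 Verification of Example 3.2

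Let $W$ be the field $Z_u$ before conditioning. A centered Gaussian measure on $C(\mathbb T^d;\mathbb R^D)$ charges every ball around zero, so the conditioned law has a bounded density.

Put $q=\lceil N^{1/d}\rceil$. Take the points $t_0+l/q$ for $l\in\{0,\dots,q-1\}^d$, with $t_0$ uniform. For $w\in\mathbb C^D$ define
$$
R_w(\xi)=w_Dp_0(2\pi i\xi)+\sum_{j<D}w_jp_j(2\pi i\xi).
$$
Given $v_l\in\mathbb R^D$, the function $\hat v(\xi)=\sum_lv_le^{2\pi i\xi\cdot l/q}$ is $q$-periodic, and
$$
\operatorname{Var}\Big(\sum_l\langle v_l,W(t_0+l/q)\rangle\Big)=\sum_{\xi\in\mathbb Z^d}\frac{S(\xi)\,|R_{\hat v(\xi)}(\xi)|^2}{|p_0(2\pi i\xi)|^2}.
$$

Let $k_0$ be the largest degree of the $p_j$. By linear independence, the coefficient vector of $R_w$ has norm at least $c|w|$. The same holds for $R_w(q\,\cdot)$, since $q\ge1$. A polynomial of degree at most $k_0$ is determined by its values on any translate of $\{0,\dots,k_0\}^d$. Compactness of the set of translates $\xi_0/q\in[0,1]^d$ therefore gives
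$$
\max_{l\in\{0,\dots,k_0\}^d}|R_w(\xi_0+ql)|\ge c|w|\qquad\text{for all }\xi_0\in\{0,\dots,q-1\}^d .
$$
Sum over $\xi_0$ and apply Parseval's identity. The variance is at least
$$
c\,q^{d-2k_0}\min_{|\xi|_\infty\le(k_0+1)q}S(\xi)\ \sum_l|v_l|^2 .
$$
The factor in front of the sum is at least $cN^{-C}$ in the Matérn case and $\exp(-CN^{1/(sd)})$ in the Gevrey case. In the latter case $\mathbb E|\widehat W(\xi)|\le C(1+|\xi|)^{k_0}e^{-2a|\xi|^{1/s}}$, so the moment condition of Theorem 3.8(ii) holds as well. ∎

### A.2 Learning with Neural Operators

*Proof of Corollary 3.6.* We use the standard linearization argument (Chizat et al., 2019). We have $g_{\theta_0}=0$, and the tangent kernel at $\theta_0$ is the random feature kernel of $M/2$ independent draws.

Let $\bar g_\theta=\langle\nabla g_{\theta_0},\theta-\theta_0\rangle$, and let $\bar\theta_t$ be the GD iterates for $\frac12\|\bar g_\theta-y\|_n^2$. Then $\bar g_{\bar\theta_T}$ is the estimator (2.2) with $\lambda=1/T$. Theorem 3.5 applies to it with $\varepsilon=T^{-r}$.

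By Markov's inequality we may assume $\|y\|_n\le C$. The GD filter gives $|\bar\theta_t-\theta_0|\le\sqrt{\alpha t}\,\|y\|_n$. Hence $|\bar\theta_t-\theta_0|+1\le B:=C\sqrt T$ for $t\le T$.

On the ball $|\theta-\theta_0|\le B$, the Hessian of $\theta\mapsto g_\theta(z)$ is block diagonal with norm at most $CB/\sqrt M$. On this ball, therefore,
$$
|\nabla g_\theta-\nabla g_{\theta_0}|\le CB^2/\sqrt M\le1,\qquad|g_\theta-\bar g_\theta|\le CB^3/\sqrt M ,
$$
and the gradients of the two losses differ by at most $CB^3/\sqrt M$.

A GD step for the linearized loss is nonexpansive. By induction, $|\theta_t-\bar\theta_t|\le CtB^3/\sqrt M\le1$ for $t\le T$, which also keeps $\theta_t$ in the ball. Thus $\|g_{\theta_T}-\bar g_{\bar\theta_T}\|_\infty\le CT^{5/2}/\sqrt M\le T^{-r}$. ∎

## B Proofs

**Notation.** We abbreviate $\Sigma_\lambda=\Sigma_M+\lambda I$ and $\widehat\Sigma_\lambda=\widehat\Sigma_M+\lambda I$. The distance from $g$ to $\mathcal P_k$ in $\|\cdot\|_\infty$ is $E_k(g)$. The Euclidean norm of the coefficients of $P$ is $\|P\|_{\rm c}$. When a proof uses a bounded number of events, we divide $\delta$ among them.

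### B.1 Proof Organization and Error Decomposition

Put $H_\lambda=(\mathcal L+\lambda)^{-1}g_\rho$ and $f^*=\mathcal S_M^*H_\lambda\in\mathcal H_M$. We split $f_\lambda^M-g_\rho$ into the approximation error $f^*-g_\rho$ and the estimation error. As in Nguyen and Mücke (2026), the latter is
$$
f_\lambda^M-f^*=\phi_\lambda(\widehat\Sigma_M)\widehat{\mathcal S}_M^*(y-\widehat{\mathcal S}_Mf^*)-r_\lambda(\widehat\Sigma_M)f^* .
$$
Since $\|\widehat\Sigma_\lambda^{-1/2}\widehat{\mathcal S}_M^*\|\le1$, condition (2.1) gives
$$
\|\widehat\Sigma_\lambda^{1/2}(f_\lambda^M-f^*)\|\le C\Big(\|g_\rho-f^*\|_n+\eta+\|\widehat\Sigma_\lambda^{-1/2}\widehat{\mathcal S}_M^*\zeta\|+\lambda\|\widehat\Sigma_\lambda^{-1/2}f^*\|\Big),\tag{B.1}
$$
where unmarked norms of functions are those of $\mathcal H_M$.

Sections B.2–B.4 derive the upper bounds from Proposition 3.9, and Section B.5 proves the lower bounds. Proposition 3.9 is proved in Sections B.6 and B.7, which do not use the earlier sections.

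### B.2 Bounding the Approximation Error

**Proposition B.1.** *Let Assumption 3.3 hold, $\lambda\le1$ and $M\ge\lambda^{-(2r\vee1)}$. With probability at least $1-\delta$,*
$$
\|g_\rho-f^*\|_\nu+\|g_\rho-f^*\|_n\le C\lambda^r ,
$$
*and $\|f^*\|_{\mathcal H_M}\le C$ if $r\ge\frac12$. Moreover, $\|\Sigma_\lambda^{-1/2}f^*\|\le R\lambda^{r-1}$ always.*

*Proof.* Spectral calculus gives
$$
\|H_\lambda\|_\nu\le R\lambda^{r-1},\qquad\|g_\rho-\mathcal LH_\lambda\|_\nu\le R\lambda^r,\qquad\langle\mathcal LH_\lambda,H_\lambda\rangle_\nu\le C\lambda^{(2r-1)\wedge0}.
$$
The first bound proves the last claim, because $\|\Sigma_\lambda^{-1/2}\mathcal S_M^*\|\le1$.

The function $f^*$ is the average of the $M$ independent functions $\langle\varphi(\cdot,b_l),\int\varphi(z,b_l)H_\lambda(z)\,d\nu(z)\rangle$. Each has mean $\mathcal LH_\lambda$ and second moment in $L^2(\nu)$ at most $\kappa^2\langle\mathcal LH_\lambda,H_\lambda\rangle_\nu$. The condition on $M$ yields $\mathbb E\|g_\rho-f^*\|_\nu^2\le C\lambda^{2r}$.

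Since $f^*$ is independent of the data, $\mathbb E\|g_\rho-f^*\|_n^2$ has the same value. Finally, $\mathbb E\|f^*\|_{\mathcal H_M}^2=\langle\mathcal LH_\lambda,H_\lambda\rangle_\nu$. Markov's inequality completes the proof. ∎

### B.3 Bounding the Estimation Error

By Assumption 2.1 and Cauchy's estimates, the $j$-th Taylor coefficients of $\sigma$ and $\sigma'$ are at most $Ce^{-cj\log j}$. Truncating these series inside $\varphi$ and applying Cauchy–Schwarz gives
$$
E_k(g)\le Ce^{-ck\log k}\|g\|_{\mathcal H},\qquad E_k(f)\le Ce^{-ck\log k}\|f\|_{\mathcal H_M},\tag{B.2}
$$
for every draw of the features. Fix $k=\lceil CL/\log L\rceil$ so large that the factor in (B.2) is at most $\lambda$. Let $\omega$ be as in Proposition 3.9, and put $\Lambda=19e^{2\omega}$.

**Proposition B.2.** *Under the hypotheses of Theorem 3.5, $\|f_\lambda^M-f^*\|_\infty\le C\Lambda\varepsilon$ with probability at least $1-\delta$.*

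*Proof.* Apply Proposition 3.9(b) to a best approximation of $f\in\mathcal H_M$. This gives $\|f\|_\infty\le3e^\omega(\|f\|_n+E_k(f))$. By (B.2),
$$
\|f\|_\infty^2+\lambda\|f\|_{\mathcal H_M}^2\le\Lambda\,\|\widehat\Sigma_\lambda^{1/2}f\|^2\qquad\text{for all }f\in\mathcal H_M .\tag{B.3}
$$
In particular $\Sigma_\lambda\preceq\Lambda\widehat\Sigma_\lambda$, and so $\widehat\Sigma_\lambda^{-1}\preceq\Lambda\Sigma_\lambda^{-1}$. By Proposition B.1, the last term of (B.1) is at most $R\sqrt\Lambda\,\lambda^r$.

Let $k_z\in\mathcal H_M$ represent evaluation at $z\in\mathbb B$. Then (B.3) gives $\|\widehat\Sigma_\lambda^{-1/2}k_z\|^2\le\Lambda$, whence
$$
\mathbb E_\zeta\|\widehat\Sigma_\lambda^{-1/2}\widehat{\mathcal S}_M^*\zeta\|^2\le\frac{\Lambda\varsigma^2}{nm}.
$$
By Markov's inequality and Proposition B.1, the right side of (B.1) is at most $C\sqrt\Lambda\,\varepsilon$. One more application of (B.3) proves the claim. ∎

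### B.4 Combining the Error Bounds

*Proof of Theorem 3.5.* Propositions B.1 and B.2 give $\|f_\lambda^M-g_\rho\|_\nu\le C\Lambda\varepsilon$. Since $k^D\le Cn_*L^{1/\gamma}$,
$$
\log(C\Lambda)\le CL\Big(\frac1{\log L}+\Big(\frac{n_*}n\Big)^\gamma\Big).
$$
This is the first bound. If $\gamma<1/D$, then $Ln_*^\gamma=(L/\log L)^{\gamma D}\le L/\log L$, which gives the second.

For $r\ge\frac12$, both $\|g_\rho\|_{\mathcal H}$ and $\|f^*\|_{\mathcal H_M}$ are bounded, so $E_k(g_\rho-f^*)\le C\lambda$. Proposition B.5 then gives $\|g_\rho-f^*\|_\infty\le C^k\varepsilon$. This proves the uniform statement. ∎

*Proof of Proposition 3.7.* The features extend holomorphically, with a uniform bound, to a convex complex neighborhood $\Omega\subset\{|z|<2\}$ of $\mathbb B$. The last term of (B.1) is at most $\sqrt\lambda\,\|f^*\|_{\mathcal H_M}$. By Proposition B.1, the right side of (B.1) is therefore at most $C\sqrt\lambda$. Hence $F=f_\lambda^M-g_\rho$ satisfies
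$$
\sup_\Omega|F|\le C',\qquad\|F\|_{L^2(\mu_1)}\le C'\varepsilon .
$$

The compact set $E=\{z\in\mathbb B:|F(z)|\le2C'\varepsilon\}$ has $\mu_1(E)\ge\frac34$. It thus meets every set in Proposition 3.9(a), so $\|P\|_*\le e^{C\deg P}\sup_E|P|$ for all $P$. In other words, the Siciak extremal function
$$
V_E=\sup\big\{\log|P|/\deg P:\ \deg P\ge1,\ \sup_E|P|\le1\big\}
$$
is at most $C$ on $\{|z|\le2\}$.

We use two classical inequalities for the Bedford–Taylor capacity of a compact set $E\subset\mathbb B$. The first is due to Alexander and Taylor (1984):
$$
\operatorname{cap}(E,\Omega)\ge\operatorname{cap}(E,\{|z|<2\})\ge c\,\big(\sup_{|z|\le2}V_E\big)^{-D}.
$$
The second is the Chern–Levine–Nirenberg inequality (Kołodziej, 2005, Chapter 1). Fix an open set $\Omega'$ with $\mathbb B\subset\Omega'\Subset\Omega$. Every plurisubharmonic $v\le0$ on $\Omega$ satisfies
$$
\operatorname{cap}(E,\Omega)\,\big|\sup_Ev\big|\le C\|v\|_{L^1(\Omega')}.
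$$
The submean inequality along a chain of balls bounds the right side by $C|\sup_{\mathbb B}v|$. Together these give $\sup_{\mathbb B}v\le\vartheta\sup_Ev$ for a constant $\vartheta>0$. If $F\not\equiv0$, take $v=\log(|F|/C')$ to get $\|F\|_\infty\le C'(2\varepsilon)^\vartheta$. ∎

### B.5 Lower Bounds

In this section the hypotheses of Theorem 3.8 hold, polynomials are real, and $\varepsilon$ is sufficiently small.

**Proposition B.3.** *For $1\le k\le L$ there is a linear map $P\mapsto g_P$ from the polynomials of degree at most $k$ to $\mathcal H$ such that*
$$
\|g_P\|_{\mathcal H}\le L^{C_1k}\|P\|_{\rm c},\qquad\|g_P-P\|_\infty\le e^{-L^2/2}\|P\|_{\rm c}.
$$

*Proof.* Let $\sigma_N$ be the Taylor polynomial of $\sigma$ of degree $N=\lceil L^2\rceil$. Fix a multi-index $\beta$ with $|\beta|\le k$. By (3.1), one of the extensions $\bar\beta=(\beta,0)$ and $\bar\beta=(\beta,1)$ satisfies $|\sigma^{(|\bar\beta|)}(0)|\ge c^{k+1}$. Also,
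$$
\partial_b^{\bar\beta}\,\sigma_N(\langle b,\bar z\rangle)\big|_{b=0}=\sigma^{(|\bar\beta|)}(0)\,z^\beta .
$$
Choose a cube around $0$ on which the density of $\pi$ is bounded below. The Markov and Nikolskii inequalities on this cube give
$$
|\partial^{\bar\beta}Q(0)|\le(CN)^{2|\bar\beta|+D+1}\|Q\|_{L^2(\pi)}
$$
for every polynomial $Q$ in $b$ of degree at most $N$. By the Riesz representation theorem there is $\psi_\beta$ with
$$
\|\psi_\beta\|_{L^2(\pi)}\le L^{Ck},\qquad z^\beta=\int\sigma_N(\langle b,\bar z\rangle)\,\psi_\beta(b)\,d\pi(b).
$$
Define $g_{z^\beta}$ by the same integral with $\sigma$ in place of $\sigma_N$, and extend linearly. On $[-\sqrt2,\sqrt2]$ we have $|\sigma-\sigma_N|\le Ce^{-N}$. There are at most $C^k$ monomials and $L^{Ck}=e^{o(L^2)}$, so both bounds follow. ∎

**Proposition B.4.** *Let $V$ be a space of polynomials of degree at most $k\le L$, and let $0<t\le L^{-C_1k}$ and $\Delta>0$. Suppose that with probability at least $\frac12$ there is $P_*\in V$, depending on the inputs, with*
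$$
\|P_*\|_{\rm c}=t,\qquad\max_i\sup_x|P_*(Z_{u_i}(x))|\le\varepsilon/2,\qquad\|P_*\|_\nu\ge\Delta .
$$
*Then the error $\Delta/(4\sqrt{\dim V})$ is unavoidable.*

*Proof.* Draw $P$ uniformly from the sphere $\|P\|_{\rm c}=t$ in $V$, independently of the inputs. The target $g_P$ satisfies $\|g_P\|_{\mathcal H}\le1$.

Condition on the grid and on inputs for which $P_*$ exists. Decompose $P=P^\perp+\chi P_*$ orthogonally. Then $|\chi|\le1$, and the sign of $\chi$ is uniform given $P^\perp$. We have $\mathbb E\chi^2=1/\dim V$ and $\mathbb E\chi^4\le3/(\dim V)^2$. By the Paley–Zygmund inequality, $|\chi|\ge1/(2\sqrt{\dim V})$ with probability at least $3/16$.

Propositions B.3 and B.5 show that $|g_{P_*}|\le\varepsilon$ on the ranges of the $Z_{u_i}$ and that $\|g_{P_*}\|_\nu\ge\Delta/2$. Hence the two targets $g_{P^\perp}\pm|\chi|g_{P_*}$ are at least $|\chi|\Delta$ apart.

With solver error, both targets can produce the exact data of $g_{P^\perp}$. With Gaussian measurement error, the Kullback–Leibler divergence between their data is at most $2$. In either model, every test between them errs with average probability at least $e^{-2}/4$, by the Bretagnolle–Huber inequality. Every estimator thus has error at least $|\chi|\Delta/2$ with that probability. Averaging over the inputs and $P$, and then fixing a worst $P$, proves the claim. ∎

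*Proof of Theorem 3.8.*

**(i)** By Fubini's theorem, $\nu$-almost every point lies almost surely outside the compact sets $Z_{u_i}(\mathcal X)$. So there are $z_0\in\operatorname{supp}\nu$ and $0<\varrho\le\frac12$ such that, with probability at least $\frac12$, all $n$ ranges avoid the ball $B(z_0,2\varrho)$. Let $V$ be spanned by
$$
P_*(z)=\frac\varepsilon2\Big(\frac{1-|z-z_0|^2/4}{1-\varrho^2}\Big)^j,\qquad j=\lfloor cL/\log L\rfloor,\quad k=2j .
$$
On that event, $|P_*|\le\varepsilon/2$ on the ranges. For small $c$ we have $\|P_*\|_{\rm c}\le\varepsilon C^j\le L^{-C_1k}$. The ball $B(z_0,\varrho)$ has positive $\nu$-measure, and on it $P_*\ge\frac\varepsilon2e^{c'j}$. Proposition B.4 gives the claim.

**(ii)** Since $s\ge1$, the norm $\|f\|_{\mathcal A}=\sum_\xi|\hat f(\xi)|e^{a|\xi|^{1/s}}$ is submultiplicative. By Markov's inequality, with probability at least $\frac12$ every coordinate of every $Z_{u_i}$ has norm at most $Cn\le L^C$.

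Put $q=\lceil(2L/a)^s\rceil$, and let $k$ be the least integer with $\binom{k+D}D>n(2q+1)^d$. Then
$$
k\le C(nL^{sd})^{1/D}=C\,(n/n_*)^{1/D}\,L/\log L\le L .
$$
By counting dimensions, there is $P$ of degree at most $k$ with $\|P\|_{\rm c}=1$ such that the Fourier coefficients of every $P\circ Z_{u_i}$ vanish for $|\xi|_\infty\le q$. Consequently
$$
\sup_x|P(Z_{u_i}(x))|\le e^{-aq^{1/s}}\|P\circ Z_{u_i}\|_{\mathcal A}\le\varepsilon^2L^{C_2k}.
$$
Take $P_*=tP$ with $t=L^{-(C_1+C_2)k}$, and let $V$ be all polynomials of degree at most $k$. By Proposition B.5 we may take $\Delta=C^{-k}t$. Proposition B.4 shows that the error $L^{-Ck}\ge\varepsilon^{C(n/n_*)^{1/D}}$ is unavoidable.

**(iii)** Let the modes of $A(u)$ satisfy $|\xi|_\infty\le q$. Let $V$ consist of the polynomials of degree at most $k$ in the first $d_k$ variables. For $P\in V$, the function $P\circ Z_{u_i}$ has only modes $|\xi|_\infty\le kq$. Since $d_k>d$, some fixed $k$ satisfies $\dim V>n(2kq+1)^d$. A nonzero $P_*\in V$ then vanishes on all ranges. Apply Proposition B.4 with $t=L^{-C_1k}$ and $\Delta=C^{-k}t$. ∎

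### B.6 Technical Inequalities

**Proposition B.5.** *If $\nu$ has a bounded density, then $\|P\|_{\rm c}+\|P\|_\infty\le C^k\|P\|_\nu$ for every real $P\in\mathcal P_k$ and $k\ge1$.*

*Proof.* The set $E=\{z\in\mathbb B:|P(z)|\le2\|P\|_\nu\}$ has $\nu(E)\ge\frac34$, so its volume $|E|$ is at least $c$. Brudnyi and Ganzburg (1973) proved that $\|P\|_\infty\le(4D|\mathbb B|/|E|)^k\sup_E|P|$. Bernstein's growth inequality in each variable and Cauchy's estimates give $\|P\|_{\rm c}\le C^k\|P\|_\infty$. ∎

For $P\in\mathcal P_k$ put
$$
\|P\|_{[k]}=\sup_{z\in\mathbb C^D}|P(z)|\,(1+|z|^2)^{-k/2}.
$$
This is the maximum modulus, on the unit sphere of $\mathbb C^{D+1}$, of the homogenization of $P$ of degree $k$. The next result says that every polynomial has an approximate square root.

**Proposition B.6.** *Let $P\in\mathcal P_{2k}$ with $\|P\|_{[2k]}=1$. There is $Q\in\mathcal P_k$ with $\|Q\|_{[k]}=1$ and*
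$$
\int_{\mathbb C^D}\frac{|Q(z)|^2}{|P(z)|}\,\frac{dV(z)}{(1+|z|^2)^{D+1}}\le C,
$$
*where $dV$ is Lebesgue measure and $C$ depends only on $D$.*

*Proof.* We use the theorem of Ohsawa and Takegoshi (1987). Let $\Omega$ be a bounded pseudoconvex domain, $v$ a plurisubharmonic function on $\Omega$, and $Y$ a complex hyperplane. Then every holomorphic $f$ on $\Omega\cap Y$ with $\int_{\Omega\cap Y}|f|^2e^{-v}<\infty$ has a holomorphic extension $F$ to $\Omega$ with
$$
\int_\Omega|F|^2e^{-v}\le C\int_{\Omega\cap Y}|f|^2e^{-v}.
$$
Here $C$ depends only on the diameter of $\Omega$.

Let $\widetilde P$ be the homogenization of $P$ of degree $2k$, and choose a unit vector $p$ with $|\widetilde P(p)|=1$. Take $v=\log|\widetilde P|$. On the line $\mathbb Cp$ define $f(wp)=w^k$. Then $|f|^2e^{-v}=1$ almost everywhere on this line.

Apply the theorem $D$ times along a flag of subspaces. We obtain a holomorphic function $F$ on the unit ball of $\mathbb C^{D+1}$ with $F(wp)=w^k$ and $\int|F|^2/|\widetilde P|\le C$. Its homogeneous part of degree $k$ is
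$$
\widetilde Q(y)=\frac1{2\pi}\int_0^{2\pi}F(e^{it}y)\,e^{-ikt}\,dt ,
$$
and $\widetilde Q(p)=1$. Since $|\widetilde P|$ is invariant under $y\mapsto e^{it}y$, Jensen's inequality gives $\int|\widetilde Q|^2/|\widetilde P|\le C$ over the ball.

Put $Q(z)=\widetilde Q(z,1)$. The substitution $y=w\,(z,1)$ turns the last integral into $\frac\pi{D+1}$ times the integral in the statement. Finally $\|Q\|_{[k]}\ge1$, so normalizing $Q$ can only decrease the integral. ∎

Write $\operatorname{avg}_{z,h}$ for the average over the complex polydisc with center $z$ and radius $h\in(0,1]$. Define the exceptional set
$$
\mathsf B_h(P)=\big\{z\in\mathbb R^D:\ \operatorname{avg}_{z,h}|P|^2>e^{2D}|P(z)|^2\big\}.
$$

**Proposition B.7.** *Let $z\in\mathbb B\setminus\mathsf B_h(P)$.*

*(a) If $P$ and $Q$ are as in Proposition B.6, then $|P(z)|\ge c\,h^{2D}|Q(z)|^2$.*

*(b) If $P\in\mathcal P_1$ and $\|P\|_{[1]}=1$, then $|P(z)|\ge c\,h$.*

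*Proof.* (a) The submean inequality and Cauchy–Schwarz give
$$
|Q(z)|^2\le\big(\operatorname{avg}_{z,h}|Q|\big)^2\le\operatorname{avg}_{z,h}\frac{|Q|^2}{|P|}\cdot\big(\operatorname{avg}_{z,h}|P|^2\big)^{1/2}\le Ch^{-2D}\,e^D|P(z)| .
$$

(b) Write $P(z)=w\cdot z+w_0$ with $|w|^2+|w_0|^2=1$. Then $1\le|w|+|w_0|\le2|w|+|P(z)|$. Hence
$$
e^{2D}|P(z)|^2\ge\operatorname{avg}_{z,h}|P|^2=|P(z)|^2+h^2|w|^2/2\ge h^2/9 .\qquad∎
$$

### B.7 Concentration Inequalities

We use two standard facts about VC classes.

1. Suppose that membership of each point in a set is decided by the sign of one quadratic polynomial in $p$ real parameters. Then the class has VC dimension at most $10p$ (Anthony and Bartlett, 1999, Theorem 8.3).
2. For independent $X_1,\dots,X_N$ and a class of VC dimension $p$,
$$
\mathbb E\sup_B\Big|\frac1N\sum_{i=1}^N\big(\mathbf 1_B(X_i)-\mathbb P(X_i\in B)\big)\Big|\le C\sqrt{p/N}.\tag{B.4}
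$$
This follows from symmetrization and Dudley's bound (Vershynin, 2018, Section 8.3). Neither step requires identical distributions.

By the first fact, the classes $\{\mathsf B_h(P):P\in\mathcal P_k\}$ and $\{\{|P|>1\}:P\in\mathcal P_k\}$ have VC dimension at most $Ck^D$. The defining inequalities are strict, so suprema may be restricted to rational coefficients and are measurable.

**Proposition B.8.** *Let $W_1,\dots,W_{n'}$ be independent copies of the field $W$ in Assumption 3.1. Let $\mu'$ be the average of the images of $\rho_x$ under these fields. For all $k,N\ge1$ and $h\in(0,1]$,*
$$
\mathbb E\sup_{P\in\mathcal P_k}\mu'(\mathsf B_h(P))\le\frac{Dk^{D+2}h}{\tau_N}+C\sqrt{\frac{k^D}{n'N}} .
$$

*Proof.* **Step 1: one polynomial.** Suppose that $|\partial_j\partial^\beta P(z)|\le h^{-1}|\partial^\beta P(z)|$ for all $j$ and all $|\beta|<k$. Then $|\partial^\beta P(z)|\le h^{-|\beta|}|P(z)|$ for every $\beta$. Taylor's formula bounds $|P|$ by $e^D|P(z)|$ on the polydisc, so $z\notin\mathsf B_h(P)$.

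Hence $\mathsf B_h(P)$ is covered by at most $Dk^D$ sets of the form $\{|\partial_jQ|>|Q|/h\}$ with $Q\in\mathcal P_k$. Restrict such a set to a line in direction $j$. It is empty if $Q$ vanishes on that line. Otherwise $|Q'(t)/Q(t)|\le\sum_l|t-w_l|^{-1}$, where the $w_l$ are the roots. The set then lies within $kh$ of a root and has length at most $2k^2h$.

By Fubini's theorem, for a standard Gaussian vector $X$ and every $z\in\mathbb R^D$,
$$
\mathbb P\big(z+\tau_NX\in\mathsf B_h(P)\big)\le Dk^{D+2}h/\tau_N .\tag{B.5}
$$

**Step 2: all polynomials.** Each point $t_l$ of Assumption 3.1 has law $\rho_x$. Jensen's inequality therefore gives
$$
\mathbb E\sup_P\mu'(\mathsf B_h(P))\le\mathbb E\sup_P\frac1{n'N'}\sum_{i,l}\mathbf 1\{W_i(t_l)\in\mathsf B_h(P)\}.
$$
Condition on the points. By the covariance bound, the array $(W_i(t_l))$ has the law of $(Y_{il}+\tau_NX_{il})$. Here $Y$ is a Gaussian array, and the $X_{il}$ are independent standard Gaussian vectors, independent of $Y$. Given $Y$, the $n'N'$ entries are independent. Apply (B.4) conditionally, together with (B.5). ∎

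*Proof of Proposition 3.9.* We halve the degree repeatedly, discarding one exceptional set at each step. Choose $\ell\ge0$ with $k\le2^\ell<2k$.

**Step 1: choice of scales.** For a constant $\beta\in(0,1]$ and $0\le j\le\ell$, set
$$
\beta_j=\begin{cases}\beta\,(1+j)^{-2},&\gamma D<1,\\ \beta\,(1+\min\{j,\ell-j\})^{-2},&\gamma D>1,\end{cases}
$$
$$
N_j=\Big\lceil\frac{2^{jD}}{n\beta_j^2}\Big\rceil,\qquad h_j=\beta_j\,\tau_{N_j}\,2^{-j(D+2)} .
$$
Then $\sum_j\beta_j\le4\beta$. With constants depending on $\beta$,
$$
\log(e/h_j)\le C\big(1+j+n^{-\gamma}2^{j\gamma D}\beta_j^{-2\gamma}\big).
$$
The sum $\sum_j2^{j(\gamma D-1)}\beta_j^{-2\gamma}$ is at most $C$ if $\gamma D<1$, and at most $C2^{\ell(\gamma D-1)}$ if $\gamma D>1$. In both cases,
$$
2^\ell\sum_{j=0}^\ell2^{-j}\log(e/h_j)\le C\big(k+(k^D/n)^\gamma\big).\tag{B.6}
$$

**Step 2: the exceptional sets are small.** Generate $Z_{u_1},\dots,Z_{u_n}$ by rejection sampling from independent copies of $W$. The expected number of trials is $K_0n$. With probability at least $1-\delta/4$, at most $n'=\lceil4K_0n/\delta\rceil$ trials are used. On this event $\mu_n\le(5K_0/\delta)\,\mu'$.

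By Proposition B.8, $\mathbb E\sup_{P\in\mathcal P_{2^j}}\mu'(\mathsf B_{h_j}(P))\le C\beta_j$, where $C$ depends only on $D$. Take $\beta=c\,\delta^2/K_0$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_{j=0}^\ell\ \sup_{P\in\mathcal P_{2^j}}\mu_n(\mathsf B_{h_j}(P))\le\frac12 .\tag{B.7}
$$
If $\gamma D<1$, the scales do not depend on $\ell$, and the same argument gives (B.7) with the sum over all $j\ge0$.

**Step 3: halving the degree.** Work on the event (B.7). Take a nonzero $P\in\mathcal P_k$, normalized so that $\|P\|_{[2^\ell]}=1$. Starting from $P_\ell=P$, Proposition B.6 produces $P_{\ell-1},\dots,P_0$ with $P_j\in\mathcal P_{2^j}$ and $\|P_j\|_{[2^j]}=1$.

By (B.7), the set $\mathbb B\setminus\bigcup_j\mathsf B_{h_j}(P_j)$ has $\mu_n$-measure at least $\frac12$. On this set, Proposition B.7 gives
$$
\log|P_0|\ge-C\log(e/h_0),\qquad\log|P_j|\ge2\log|P_{j-1}|-C\log(e/h_j).
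$$
Multiply the $j$-th inequality by $2^{\ell-j}$ and sum over $j$. By (B.6),
$$
\log|P|\ge-C\big(k+(k^D/n)^\gamma\big)
$$
on the same set. Since $\|P\|_*\le5^{2^\ell/2}\le5^k$, this proves (a). When $\gamma D<1$, it does so for all $k$ at once.

**Step 4: the grid.** If $m=\infty$, then (b) follows directly from (a). Otherwise, condition on the inputs. For each $i$, apply (B.4) to the points $Z_{u_i}(x_j)$, $j\le m$, and the class $\{|P|>1\}$. Average over $i$ and use Markov's inequality.

For $m\ge Ck^D$, with probability at least $1-\delta/2$, the empirical measure of every such set is within $\frac14$ of its $\mu_n$-measure. The sets in (a) have this form after rescaling $P$. Hence $\|P\|_n^2\ge\frac14e^{-2\omega}\|P\|_*^2$, which is (b). ∎
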